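# Generic Existence and Generic Well-Posedness: a Characterization for Convex Problems, and a Daugavet Space with Property A

Claude

*Autonomous unpublished manuscript*

Consider the problem of minimizing a convex, uniformly continuous function $f$ over a closed convex subset $K$ of the unit ball of a real Banach space $E$. Revalski [15] proved that most convex problems $(K,f)$ on a bounded set, in the sense of Baire category, are well-posed. In that theorem a solution is obtained only together with its uniqueness and stability, and the conclusion need not pass to subclasses. We ask whether these three properties always come together: if most problems of a family have a solution, must most of them be well-posed?

We answer this for families which are parametrized continuously by a complete metric space and contain all linear perturbations. The answer is positive for all such families if and only if $E$ does not contain a certain tree of convex sets, called a slice tree (Theorem 1.6). If $E$ contains one, then for some Hilbert space $H$ the space $E\oplus H$ has an equivalent norm whose ball is not dentable, although most operators from it into any Banach space attain their norm.

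We then separate existence from uniqueness and stability completely. Every Banach space is 1-complemented in a nonseparable space $X$ with the Daugavet property such that, for every Banach space $Y$, the operators from $X$ to $Y$ which do not attain their norm form a $\sigma$-porous set. The unit ball of $X$ has no extreme point (Theorem 2.1). So Lindenstrauss' property A implies neither dentability of the ball nor the existence of extreme points, and question (Q2) of [8] has a negative answer.

Earlier results of this kind [1, 2, 5, 8, 11, 13, 14] give sufficient conditions, chiefly separability or a locally uniformly rotund (LUR) renorming. They are compared with ours after the theorems.

## 1. Notation, Definitions and the Characterization

All spaces are real, and $B_E$ is the closed unit ball of $E$. A *slice* of a set $C$ is a non-empty set of the form $\{x\in C: x^*(x)>a\}$. A set is *dentable* if it has slices of arbitrarily small diameter. A subset of a complete metric space is *residual* if it contains a dense $G_\delta$-set. A set $N$ is *porous* if there are $\theta,r_0>0$ such that every ball of radius $r<r_0$ contains a ball of radius $\theta r$ disjoint from $N$. A countable union of porous sets is *$\sigma$-porous* (see [4]).

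Let $\mathscr K(E)$ be the set of non-empty closed convex subsets of $B_E$, with the Hausdorff distance. Let $\mathrm{Conv}(E)$ be the set of convex uniformly continuous functions on $B_E$, with the uniform distance. For $(K,f)\in\mathscr K(E)\times\mathrm{Conv}(E)$ put
$$S_{K,f}(\delta)=\{x\in K: f(x)\le \inf_K f+\delta\},\qquad \Delta(K,f)=\inf_{\delta>0}\operatorname{diam}S_{K,f}(\delta).$$
The problem $(K,f)$ is *solvable* if $f$ attains its minimum on $K$, and *well-posed* if $\Delta(K,f)=0$. Since $f$ is uniformly continuous, this agrees with all three notions of well-posedness in [15, Proposition 1.6].

Uniform continuity also shows that $\inf_K f$ depends continuously on $(K,f)$. Moving points of $K_n$ to nearby points of $K$, we obtain the following fact.

**(1.1)** *If $(K_n,f_n)\to(K,f)$, $\delta_n\to0$ and $x_n\in S_{K_n,f_n}(\delta_n)$, then $(K,f)$ has a minimizing sequence $y_n\in K$ with $\|x_n-y_n\|\to0$.*

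In particular $\Delta$ is upper semicontinuous, and the well-posed problems form a $G_\delta$-set.

**Definition 1.1.** A *family of problems in $E$* is given by a complete metric space $Z$ and a continuous map $z\mapsto(K_z,f_z)$ from $Z$ into $\mathscr K(E)\times\mathrm{Conv}(E)$. Its members are the problems $(K_z,f_z-x^*)$, indexed by $q=(z,x^*)\in Z\times E^*$. The family is *generically solvable* (resp. *generically well-posed*) if its members are solvable (resp. well-posed) for a residual set of $q$.

A *tree* is a non-empty set $\Sigma$ of finite sequences which is closed under taking initial segments. We write $|\sigma|$ for the length of $\sigma$. A *branch* is an infinite sequence $b$ all of whose initial segments $b|n$ belong to $\Sigma$.

**Definition 1.2.** A *slice tree in $E$* consists of a tree $\Sigma$ and sets $C_\sigma\in\mathscr K(E)$, $\sigma\in\Sigma$, such that:

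- (T1) $C_\tau\subset C_\sigma$ whenever $\tau$ extends $\sigma$;
- (T2) every slice of $C_\sigma$ contains $C_\tau$ for some immediate successor $\tau$ of $\sigma$;
- (T3) $C_b:=\bigcap_n C_{b|n}\neq\emptyset$ for every branch $b$;
- (T4) $\inf_\sigma\operatorname{diam}C_\sigma>0$.

By (T2) every node lies on a branch. The property of containing a slice tree is preserved by isomorphisms and passes to larger spaces.

The proof of the characterization rests on three lemmas.

**Lemma 1.3.** *If some family of problems in $E$ is generically solvable but not generically well-posed, then $E$ contains a slice tree.*

**Proof.** Identify $q=(z,x^*)$ with its problem. Write $f_q=f_z-x^*$ and $q+y^*=(z,x^*+y^*)$. The sets $\{q:\Delta(q)<1/n\}$ are open, and they are not all dense. Hence $\Delta\ge\varepsilon$ on a non-empty open set $U_0$, for some $\varepsilon>0$. Choose dense open sets $G_n$ such that every $q\in\bigcap_nG_n$ is solvable.

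For a non-empty open $U\subset U_0$, let $C(U)\in\mathscr K(E)$ be the closed convex hull of all solutions of problems in $U$. We prove two assertions.

*1) Every slice of $C(U)$ contains $C(V)$ for some non-empty open $V\subset U$.*

Let the slice be given by $y^*>a$. Some $q\in U$ has a solution $x$ with $y^*(x)>a'$ for some $a'>a$. Fix $t>0$ with $q'=q+ty^*\in U$. If $(y_n)$ is minimizing for $q'$, then
$$f_q(y_n)-ty^*(y_n)\le f_q(x)-ty^*(x)+o(1),\qquad f_q(y_n)\ge f_q(x).$$
Hence $\liminf y^*(y_n)\ge y^*(x)>a'$. By (1.1), all solutions of problems in some open neighbourhood $V\subset U$ of $q'$ satisfy $y^*>a'$. This proves 1).

*2) $\operatorname{diam}C(U)\ge\varepsilon$.*

Fix $q\in U$ and $t>0$ with $q+tB_{E^*}\subset U$. Let $y\in S_q(\delta)$ and $y^*\in B_{E^*}$. The problem $q+ty^*$ is a limit of solvable problems from $U$. By (1.1) it has a minimizing sequence $(y_n)$ with $\operatorname{dist}(y_n,C(U))\to0$. Now
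$$f_q(y_n)-ty^*(y_n)\le f_q(y)-ty^*(y)+o(1),\qquad f_q(y_n)\ge f_q(y)-\delta,$$
so $y^*(y)\le\sup_{C(U)}y^*+\delta/t$. As $y^*\in B_{E^*}$ was arbitrary, $\operatorname{dist}(y,C(U))\le\delta/t$. Letting $\delta\to0$ gives $\varepsilon\le\Delta(q)\le\operatorname{diam}C(U)$.

Let $\Sigma$ consist of the sequences $\sigma=(U_1,\dots,U_n)$, $n\ge0$, of non-empty open sets with $\overline{U_k}\subset U_{k-1}\cap G_k$ and $\operatorname{diam}U_k\le1/k$. Put $C_\sigma=C(U_n)$. Then (T1) is clear, and 1) and 2) give (T2) and (T4). The open sets along a branch have a common point $q\in\bigcap_kG_k$. A solution of $q$ lies in every $C(U_k)$, which gives (T3). ∎

The next lemma is a variational principle which produces solutions without making any maximizing sequence converge.

**Lemma 1.4.** *Let $X$ be a Banach space with $B_X=\overline{\operatorname{conv}}\,D$, where $D=-D$. Suppose we are given a collection of non-empty subsets of $D$, called cells, which is stable under $A\mapsto-A$ and satisfies:*

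- *(C1) each cell $A$ has a functional $g_A\in B_{X^*}$ and numbers $a_A\ge0$, $c_A>0$ such that $g_A\ge a_A+c_A$ on $A$ and $|g_A|\le a_A$ on $D\setminus(A\cup-A)$;*
- *(C2) every countable collection of cells with the finite intersection property has a common point;*
- *(C3) for every $\varepsilon>0$ there is $c>0$ such that, for all $v\in D$ and $y^*\in B_{X^*}$, some cell $A$ satisfies $c_A\ge c$ and $y^*\ge y^*(v)-\varepsilon c_A$ on $A$.*

*Then:*

*a) for every convex Lipschitz $\varphi:X\to\mathbb R$, the function $\varphi+x^*$ attains its maximum on $B_X$ for a residual set of $x^*\in X^*$;*

*b) for every Banach space $Y$, the norm attaining operators are residual in the space $\mathscr L(X,Y)$ of bounded operators.*

*If $c$ in (C3) does not depend on $\varepsilon$, the exceptional sets in a) and b) are $\sigma$-porous.*

**Proof.** a) Call a bounded function $\psi$ on $D$ *$n$-good* if for some cell $A$
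$$\inf_A\psi>\sup_D\psi-\frac1n\qquad\text{and}\qquad\inf_A\psi>\sup_{D\setminus A}\psi.\tag{1.2}$$
Suppose $\psi=\varphi+x^*$ is $n$-good for every $n$, with cells $A_n$. A maximizing sequence for $\psi$ on $D$ lies eventually in each $A_n$. By (C2) the cells $A_n$ have a common point. This point maximizes $\psi$ on $D$, and hence on $B_X$ by convexity and continuity.

It remains to estimate the set $N_n$ of those $x^*$ for which $\varphi+x^*$ is not $n$-good. Take any $x^*$, let $L>0$ be a Lipschitz constant of $\psi=\varphi+x^*$, and put $m=\sup_D\psi$. Let $0<r<1/(2n)$, and take $c$ from (C3) for $\varepsilon=r/(8L)$. Note that $c\le 1$.

Choose $v\in D$ with $\psi(v)>m-rc/8$, and a subgradient $y^*$ of $\psi$ at $v$. Applying (C3) to $y^*/L$, we get a cell $A$ with $c_A\ge c$ and
$$\psi(u)\ge\psi(v)+y^*(u-v)\ge m-rc_A/4\qquad(u\in A).\tag{1.3}$$
By (C1) we have $g_A\le a_A$ on $D\setminus A$. Hence $\psi'=\psi+rg_A$ satisfies
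$$\inf_A\psi'\ge m+ra_A+\tfrac34rc_A,\qquad\sup_{D\setminus A}\psi'\le m+ra_A,\qquad\sup_D\psi'\le m+r.\tag{1.4}$$
Every function within uniform distance $rc/4$ of $\psi'$ is therefore $n$-good. So the ball with centre $x^*+rg_A$ and radius $rc/4$ misses $N_n$, and it lies within $2r$ of $x^*$. Thus $N_n$ is nowhere dense, and it is porous if $c$ is constant.

b) We may assume $Y\ne\{0\}$. Repeat the argument for $\psi(u)=\|Tu\|$, with $D\setminus(A\cup-A)$ in place of $D\setminus A$ in (1.2) and (1.4).

If $\psi$ is $n$-good for all $n$, a maximizing sequence lies eventually in each $A_n\cup-A_n$. Pass to a diagonal subsequence and replace $A_n$ by $-A_n$ where necessary, which is allowed because $\psi$ is even. The subsequence then lies eventually in each $A_n$, and $T$ attains its norm by (C2).

For the perturbation, choose $v$ as before. Take unit vectors $y\in Y$ and $\eta\in Y^*$ with $\eta(y)=1$ and $\eta(Tv)=\|Tv\|$, and use the subgradient $y^*=T^*\eta$. Then (1.3) gives $\eta(Tu)\ge m-rc_A/4$ on $A$. Put $T'=T+rg_A(\cdot)\,y$. Since
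$$\eta(Tu)+rg_A(u)\le\|T'u\|\le\|Tu\|+r|g_A(u)|,$$
the function $\psi'=\|T'\cdot\|$ satisfies the modified (1.4), and we conclude as in a). ∎

**Lemma 1.5.** *Suppose $E$ contains a slice tree whose sets have diameter at least $\varepsilon_0>0$. Then there are a Hilbert space $H$ and an equivalent norm on $X=E\oplus H$ which satisfies the hypotheses of Lemma 1.4 and has the following property:*

**(1.5)** *For every $\rho>0$, every slice of $B_X$ contains points $(x,t)$ and $(x',t')$ with $\|x-x'\|_E\ge\varepsilon_0/2$ and $\|t-t'\|_H\le\rho$.*

**Proof.** Let $\Gamma$ be an infinite set of cardinality at least that of $\Sigma$ and of $E$. Let $H=\ell_2(\Gamma\times\Sigma)$, with orthonormal basis $(e_{\gamma,\sigma})$. Denote by $|\cdot|$ the $\ell_2$-sum norm on $X$. As the density of $X$ is $|\Gamma|$, we can choose a family $(y_\gamma)_{\gamma\in\Gamma}$ which is dense in $\{|y|\le1/8\}$ and takes each of its values infinitely often.

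For a branch $b$ put $t(\gamma,b)=\sum_{n\ge0}2^{-n}e_{\gamma,b|n}$, and define
$$D_{\gamma,\sigma}=\{y_\gamma+x+t(\gamma,b):\ b\text{ is a branch through }\sigma,\ x\in C_b\},\qquad D=\bigcup_\gamma\big(D_{\gamma,\emptyset}\cup-D_{\gamma,\emptyset}\big).$$
The set $B=\overline{\operatorname{conv}}\,D$ lies in $\{|y|\le4\}$. Fix $b$ and $x\in C_b$, and average over many indices $\gamma$ with the same $y_\gamma=y$. The vectors $t(\gamma,b)$ are bounded and orthogonal, so $y+x\in B$. By density and symmetry, $B\supset\{|y|\le1/8\}$. We give $X$ the equivalent norm with $B_X=B$.

The cells are the sets $\pm D_{\gamma,\sigma}$ with $|\sigma|\ge1$. A point of $D$ determines its sign and its index $\gamma$, because exactly one of its coordinates $(\gamma,\emptyset)$ exceeds $1/2$ in modulus. It then determines its branch as well.

*(C1).* Let $g$ be the sum of the coordinate functionals at $(\gamma,\emptyset)$ and $(\gamma,\sigma)$, and put $a=1+g(y_\gamma)\in[3/4,5/4]$. Then $g=a+2^{-|\sigma|}$ on $A=D_{\gamma,\sigma}$, and $g=a$ on the rest of $D_{\gamma,\emptyset}$. On $\pm D_{\gamma',\emptyset}$ with $\gamma'\neq\gamma$ we have $|g|\le1/4$. So we may take $g_{\pm A}=\pm g/2$, $a_{\pm A}=a/2$ and $c_{\pm A}=2^{-|\sigma|-1}$.

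*(C2).* Cells which meet pairwise have the same sign and the same $\gamma$, and their nodes lie on one branch. They have a common point by (T3).

*(C3).* Let $y^*=(u^*,h)\in B_{X^*}$, so that $\|h\|_H\le8$. By symmetry we may assume $v=y_\gamma+x+t(\gamma,b)$. Let $h_n$ be the norm of the restriction of $h$ to the coordinates with $|\sigma|=n$, and put $s_k=\sum_{j\ge0}2^{-j}h_{k+j}$. By Minkowski's inequality, $\big(\sum_ks_k^2\big)^{1/2}\le16$.

Let $k\ge1$ and $\delta>0$. Since $x\in C_{b|(k-1)}$, (T2) gives an immediate successor $\tau$ of $b|(k-1)$ with $u^*>u^*(x)-\delta$ on $C_\tau$. A branch through $\tau$ has the same initial segments of length less than $k$ as $b$. Therefore
$$y^*\ge y^*(v)-\delta-2^{1-k}s_k\quad\text{on }A=D_{\gamma,\tau}.\tag{1.6}$$
Given $\varepsilon$, fix $N$ with $64/\sqrt N\le\varepsilon/2$ and put $c=2^{-N-1}$. Some $k\in\{1,\dots,N\}$ has $s_k\le16/\sqrt N$. For this $k$ we have $c_A=2^{-k-1}\ge c$ and $2^{1-k}s_k=4c_As_k\le\varepsilon c_A/2$. Taking $\delta=\varepsilon2^{-k-2}$ proves (C3).

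*(1.5).* Every slice of $B_X$ meets $D$. By (1.6) it contains cells $\pm D_{\gamma,\tau}$ with $|\tau|$ arbitrarily large. The $H$-components of points of such a cell differ by at most $2^{2-|\tau|}$. The set $C_\tau$ has two slices at distance at least $\varepsilon_0/2$ from each other. By (T2), each of them contains $C_b$ for some branch $b$ through $\tau$. This gives the required two points. ∎

**Theorem 1.6.** *For a real Banach space $E$ the following are equivalent:*

*a) $E$ contains no slice tree;*

*b) every generically solvable family of problems in $E$ (Definition 1.1) is generically well-posed;*

*c) for every Hilbert space $H$ and every bounded closed convex set $C\subset E\oplus H$, if the functionals attaining their maximum on $C$ are residual, then so are the functionals strongly exposing $C$;*

*d) for every Hilbert space $H$ and every space $X$ isomorphic to $E\oplus H$, if the norm attaining operators are residual in $\mathscr L(X,Y)$ for all Banach spaces $Y$, then $B_X$ is dentable.*

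*If these conditions fail, there is a generically solvable family of problems in $E$, with linear objective functions, none of whose members is well-posed.*

**Proof.** a) ⇒ b) is Lemma 1.3.

a) ⇒ c). We first check that $E\oplus_2H$ contains no slice tree. Suppose it contains one, with diameters at least $\varepsilon$. Bounded subsets of $H$ are dentable, so by (T2) some $C_\tau$ has an $H$-projection of diameter less than $\varepsilon/2$. Then the closures of the $E$-projections of the sets $C_\sigma$, with $\sigma$ extending $\tau$, have diameters at least $\varepsilon/2$. They form a slice tree in $E$, contrary to a).

Now apply Lemma 1.3 in $E\oplus_2H$, with $Z$ a single point, $K$ a positive multiple of $C$, and $f=0$. The problem $(K,-x^*)$ is well-posed exactly when $x^*$ strongly exposes $C$.

c) ⇒ d). Take $Y=\mathbb R$ and $C=B_X$.

d) ⇒ a). If a) fails, the space $X$ of Lemma 1.5 contradicts d), by Lemma 1.4 and (1.5).

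It remains to prove the last assertion, which gives b) ⇒ a). Let $X=E\oplus H$ be as in Lemma 1.5, and fix a unit vector $e\in E$. For $z\in Z=B_H$ put
$$R_z(x,t)=\tfrac18\big(x+\langle z,t\rangle e\big),\qquad K_z=\overline{R_z(B_X)},\qquad f_z=0.$$
Then $K_z\in\mathscr K(E)$, and $z\mapsto K_z$ is Lipschitz. The problem $(K_z,-u^*)$ is solvable whenever the functional $(u^*,u^*(e)z)$ attains its maximum on $B_X$.

The map $(z,u^*)\mapsto(u^*,u^*(e)z)$ is a homeomorphism of the dense open subset $\{\|z\|<1,\ u^*(e)\ne0\}$ of $Z\times E^*$ onto an open subset of $X^*$. So the family is generically solvable by Lemma 1.4. On the other hand, each set $S_{K_z,-u^*}(\delta)$, $\delta>0$, contains the image under $R_z$ of a slice of $B_X$. By (1.5), $\Delta(K_z,-u^*)\ge\varepsilon_0/16$ for all $z$ and $u^*$. ∎

For subclasses of the kind discussed in [15, Section 2] we obtain the following.

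**Corollary 1.7.** *Suppose $E$ contains no slice tree. Let $P$ be a $G_\delta$-subset of $\mathscr K(E)\times\mathrm{Conv}(E)$ which is invariant under adding elements of $E^*$ to the objective. Then the well-posed problems are residual in $P$ if and only if the solvable ones are.*

**Proof.** Well-posed problems are solvable. Conversely, give $Z=P$ a compatible complete metric. The map $((K,f),x^*)\mapsto(K,f-x^*)$ from $P\times E^*$ onto $P$ is continuous and open. So if the solvable problems are residual in $P$, the corresponding family is generically solvable, and hence generically well-posed. The well-posed problems are therefore dense in $P$, and they form a $G_\delta$-set. ∎

Condition a) can be tested directly.

**Proposition 1.8.** *A space with the Radon–Nikodým property or with an equivalent LUR norm contains no slice tree. The spaces $\ell_\infty$ and $C_0(\Upsilon)$ contain slice trees. Here $\Upsilon$ is the set of all $\{0,1\}$-sequences of countable ordinal length, ordered by extension and given the interval topology.*

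**Proof.** Under the Radon–Nikodým property $C_\emptyset$ is dentable, which contradicts (T2) and (T4).

Let the norm be LUR. Given a slice tree, build a branch $b$ as follows. Put $r_n=\sup\{\|y\|:y\in C_{b|n}\}$, and choose $C_{b|(n+1)}$ inside a slice $\{x_n^*>r_n-2^{-n}\}$ of $C_{b|n}$ with $\|x_n^*\|=1$. Let $x\in C_b$ and $y_n\in C_{b|(n+1)}$. The norms of $x$, $y_n$ and $(x+y_n)/2$ all lie in $[r_n-2^{-n},r_n]$, so $y_n\to x$. This contradicts (T4).

For the two examples it suffices to find a collection in $\mathscr K(E)$ with three properties: the diameters are at least 1, every slice of a member contains a member, and decreasing sequences have non-empty intersection. Its finite decreasing sequences below a fixed member then form a slice tree.

In $\ell_\infty$ take the sets of all points of the unit ball with prescribed coordinates outside an infinite set $N$. Only the slice condition needs proof. Split $N$ into infinitely many infinite parts. The norms of a given functional on these parts tend to zero. So we may take a point of the slice and prescribe its coordinates outside a suitable part.

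In $C_0(\Upsilon)$ let $u_s$ equal $1$ on $\{r:r\preceq s\}$, equal $2^{-n}$ on the extensions of $s$ by $n<\omega$ digits, and vanish elsewhere. Take the sets $F_t=\overline{\operatorname{conv}}\{u_s:s\succeq t\}$. Their diameters are at least 1. A decreasing sequence of them corresponds to an increasing sequence in $\Upsilon$, which has an upper bound.

Let a slice of $F_t$ be defined by $\mu\in\ell_1(\Upsilon)=C_0(\Upsilon)^*$. It contains some $u_s$ with $s\succeq t$. The number $\mu(u_s)$ is the mean of $\sum_{r\prec s^\frown\beta}\mu(r)$ over $\beta\in\{0,1\}^\omega$. Hence this sum is at least $\mu(u_s)$ for uncountably many $\beta$. As $\mu$ has countable support, for one such $\beta$ it vanishes on $\{r:r\succeq s^\frown\beta\}$. Then $F_{s^\frown\beta}$ lies in the slice. ∎

By Haydon's theorem on finitely branching trees [7], $C_0(\Upsilon)$ has an equivalent norm for which the weak and norm topologies agree on the sphere. So such a (Kadec) renorming, unlike an LUR one, does not ensure b).

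For separable sets, the passage from generic existence to dentability is the Bourgain–Stegall theorem [2, Theorem 3.5.5]. Giles, Kenderov, Moors and Sciffer [5] introduced the dual differentiation spaces, in which the implication in c) holds. These include the LUR renormable spaces (see also [14]) and, under the continuum hypothesis, a space with no LUR norm [11]. The proof of Lemma 1.3 belongs to this circle of ideas, and a slice tree is a half-space analogue of a winning strategy in the fragmenting game of [10]. The new part of Theorem 1.6 is the necessity of a), in particular for operators.

Lemma 1.4 is modelled on Schachermayer's property $\alpha$ [16], where the cells are single points. The use of the dense family $(y_\gamma)$ follows the renormings in [6, 16].

## 2. Daugavet case

A space $X$ has *property A* if the norm attaining operators are dense in $\mathscr L(X,Y)$ for every Banach space $Y$ [13]. It has the *Daugavet property* if $\sup_{u\in S}\|x+u\|=\|x\|+1$ for every $x\in X$ and every slice $S$ of $B_X$. Equivalently, $\|I+T\|=1+\|T\|$ for all operators $T$ of rank one [9]. In such a space every slice of the ball has diameter 2, so no linear problem on the ball is well-posed.

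**Theorem 2.1.** *Every real Banach space $E$ is isometric to a 1-complemented subspace of a Banach space $X$ with the following properties:*

*a) for every convex Lipschitz $\varphi:X\to\mathbb R$, the function $\varphi+x^*$ attains its maximum on $B_X$ for all $x^*\in X^*$ outside a $\sigma$-porous set;*

*b) for every Banach space $Y$, the operators which do not attain their norm form a $\sigma$-porous subset of $\mathscr L(X,Y)$;*

*c) $X$ has the Daugavet property;*

*d) every point of $B_X$ is the midpoint of a segment of length 2 contained in $B_X$.*

We first construct the space. It has coordinates of two kinds. Those of kind I provide the cells for Lemma 1.4, and those of kind II provide the Daugavet property.

Put $\lambda=(|E|+2)^{\aleph_0}$ and $\kappa=\lambda^+$. Then $\kappa$ is regular, $\kappa>\omega_1$ and $\kappa^{\aleph_0}=\kappa$. An ordinal is identified with the set of its predecessors. Let $V$ be the vector space of countably supported functions $v$ on $\kappa$ with $v(0)\in E$ and $v(k)\in\mathbb R$ for $k>0$. Then $|V|=\kappa$. For $k>0$ let $e_k$ be the $k$-th unit vector. For $S\subset\kappa$ let $P_Sv$ equal $v$ on $S$ and $0$ elsewhere.

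Assign to each $k$ with $0<k<\kappa$ a kind, I or II, and a vector $p_k\in V$ with $\operatorname{supp}p_k\subset k$. Do this so that every pair (kind, vector) occurs for arbitrarily large $k$. For instance, map $\kappa\setminus\{0\}$ onto $\{\mathrm I,\mathrm{II}\}\times V$ with fibres of size $\kappa$, and replace the vector by $0$ when its support is not contained in $k$.

Call $S\subset\kappa$ *saturated* if $\operatorname{supp}p_k\subset S$ for all $k\in S\setminus\{0\}$. Ordinals are saturated, and every countable set lies in a countable saturated set. Let $N_k\subset k$ be the smallest saturated set containing $\operatorname{supp}p_k$. If $S$ is saturated and $0<k\in S$, then $N_k\subset S$.

By recursion on $k$ we define a condition $(R_k)$ on $v\in V$. It involves only $P_{k+1}v$ and is invariant under $v\mapsto-v$. We write $D_\alpha$ for the set of $v$ supported in $\alpha$ which satisfy $(R_k)$ for all $k<\alpha$.

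- $(R_0)$ says that $\|v(0)\|_E\le1$.
- For $k$ of kind I, $(R_k)$ says that either $|v(k)|\le1/2$, or $|v(k)|=1$ and $P_kv=v(k)p_k$.
- For $k$ of kind II, $(R_k)$ says that $|G_k(v)|\le1$, where $G_k(v)=v(k)+g_k(P_{N_k}v)$.

Here $g_k$ is a linear functional on $V$ with $|g_k|\le1$ on $D_k$, chosen as follows. Let $\mu_k$ be the Minkowski functional of $\operatorname{conv}D_k$ on $\operatorname{span}D_k$. If $p_k\in\operatorname{span}D_k$, use the Hahn–Banach theorem to arrange $g_k(p_k)=\mu_k(p_k)$, and extend $g_k$ linearly to $V$. Otherwise put $g_k=0$.

Let $D=D_\kappa$.

**Lemma 2.2.** *A vector $v\in V$ belongs to $D$ if and only if it satisfies $(R_k)$ for all $k\in\operatorname{supp}v$. Moreover, $P_SD\subset D$ for every saturated $S$, and $P_\alpha D=D_\alpha$ for $\alpha<\kappa$.*

**Proof.** Let $D'$ be the set of vectors which satisfy $(R_k)$ on their support. We first show that $P_SD'\subset D'$ for saturated $S$. Let $v\in D'$ and $0<k\in S\cap\operatorname{supp}v$. If $k$ is of kind II, then $G_k(P_Sv)=G_k(v)$, because $N_k\subset S$. If $k$ is of kind I and $|v(k)|=1$, then $P_kP_Sv=v(k)P_Sp_k=v(k)p_k$. Condition $(R_0)$ is plainly preserved.

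Next we show by induction on $k$ that every $v\in D'$ satisfies $(R_k)$. Only the case where $k$ is of kind II and $v(k)=0$ needs proof. The vector $P_{N_k}v$ belongs to $D'$ and is supported in $k$. By the inductive hypothesis it lies in $D_k$, so $|G_k(v)|=|g_k(P_{N_k}v)|\le1$.

Thus $D'=D$. Finally, $P_\alpha D\subset D_\alpha\subset D'$, which gives the last assertion. ∎

For $v\in D$ we have $\|v(0)\|_E\le1$ and $|v(k)|\le2$ for $k>0$. So the Minkowski functional of $\operatorname{conv}D$ is a norm on $X_0=\operatorname{span}D$. Let $X$ be the completion of $X_0$. Then $B_X=\overline{\operatorname{conv}}\,D$.

Since $P_1D=D_1=B_E$, the space $E$ is contained isometrically in $X$ and is 1-complemented. Lemma 2.2 also shows that every $p\in X_0$ supported in $k$ lies in $\operatorname{span}D_k$ and has $\mu_k(p)=\|p\|$. Hence, for $k$ of kind II,
$$G_k\in B_{X^*},\qquad\text{and}\qquad G_k(p_k)=\|p_k\|\ \text{ if }p_k\in X_0.\tag{2.1}$$

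The essential point is that the coordinates of kind II do not create too many continuous functionals.

**Lemma 2.3.** *For all $v\in D$ and $x^*\in X^*$ there is $\alpha<\kappa$ with $\operatorname{supp}v\subset\alpha$ such that $x^*(u)=x^*(v)$ whenever $u\in D$ and $P_\alpha u=v$.*

**Proof.** Suppose not. The ordinals $\alpha<\kappa$ of cofinality $\omega_1$ with $\operatorname{supp}v\subset\alpha$ form a stationary set. For each of them choose $u_\alpha\in D$ with $P_\alpha u_\alpha=v$ and $x^*(u_\alpha-v)\neq0$. Choose also a countable saturated set $S_\alpha\supset\operatorname{supp}u_\alpha$.

The countable set $S_\alpha\cap\alpha$ is bounded in $\alpha$. By Fodor's pressing-down lemma there is $\beta<\kappa$ with $S_\alpha\cap\alpha\subset\beta$ for an unbounded set of $\alpha$. Passing to an unbounded subset and possibly changing the sign of $x^*$, we may assume that $x^*(u_\alpha-v)>\delta$ on this set, for a fixed $\delta>0$.

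Choose $\alpha_1<\alpha_2<\dots$ in this set with $\beta<\alpha_1$ and $S_{\alpha_n}\subset\alpha_{n+1}$, and put
$$w_N=\frac12\Big(v+\sum_{n=1}^N(u_{\alpha_n}-v)\Big).$$
The vector $u_{\alpha_m}-v$ is supported in $[\alpha_m,\alpha_{m+1})$, while $S_{\alpha_n}\subset\beta\cup[\alpha_n,\alpha_{n+1})$. Hence $w_N=\frac12u_{\alpha_n}$ on $S_{\alpha_n}$ for each $n\le N$. These sets cover $\operatorname{supp}w_N$.

Let $0<k\in S_{\alpha_n}$ with $n\le N$. If $k$ is of kind I, then $|w_N(k)|\le1/2$. If $k$ is of kind II, then $G_k(w_N)=\frac12G_k(u_{\alpha_n})$, because $N_k\subset S_{\alpha_n}$. Also $w_N(0)=v(0)/2$. By Lemma 2.2, $w_N\in D$. But $x^*(w_N)\to\infty$, which is impossible. ∎

**Proof of Theorem 2.1.** a) and b). We verify the hypotheses of Lemma 1.4. For $k$ of kind I with $p_k\in D$ put
$$A_k=\{u\in D:u(k)=1\}=\{u\in D:P_{k+1}u=p_k+e_k\}.$$
By Lemma 2.2, $p_k+e_k\in A_k$. The cells are the sets $\pm A_k$. Condition (C1) holds with $g_A(u)=\pm u(k)$ and $a_A=c_A=1/2$.

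For (C2), consider countably many cells $\{u\in D:P_{k_n+1}u=q_n\}$ which meet pairwise. Any two of the vectors $q_n$ agree on the smaller of the corresponding ordinals $k_n+1$. Let $u$ equal $q_n$ on $k_n+1$ for each $n$, and vanish elsewhere. Then $u$ has countable support and satisfies $(R_k)$ on its support. By Lemma 2.2 it belongs to $D$, and so to all the cells.

For (C3), let $v\in D$ and $x^*\in X^*$, and take $\alpha$ from Lemma 2.3. Choose $k>\alpha$ of kind I with $p_k=v$. Then $x^*$ equals $x^*(v)$ on all of $A_k$. So (C3) holds with $c=1/2$ for every $\varepsilon$, and Lemma 1.4 gives a) and b).

c) By density it suffices to consider $x\in X_0$. Let a slice of $B_X$ be defined by $x^*$. It contains some $v\in D$. Take $\alpha$ from Lemma 2.3, and then $k>\alpha$ of kind II with $p_k=x$. Put
$$u=v+(1-G_k(v))\,e_k.$$
Then $G_k(u)=1$, so $u\in D$ by Lemma 2.2. Since $P_\alpha u=v$, the point $u$ lies in the slice. By (2.1),
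$$\|x+u\|\ge G_k(x)+G_k(u)=\|x\|+1.$$

d) A point $x\in B_X$ lies in the closed convex hull of a countable set $F\subset D$. Choose $k$ of kind II with $p_k=0$, above the supports of all members of $F$. Then $G_k(v)=v(k)$, so $e_k\in D$ and $\|e_k\|=1$. By Lemma 2.2, $v\pm e_k\in D$ for all $v\in F$. Hence $x\pm e_k\in B_X$. ∎

The idea of fixing more and more coordinates of a countably supported vector goes back to Day's proof that certain spaces have no strictly convex norm [3]. It is not sufficient by itself. On every infinite-dimensional space $C(T)$, $T$ compact, the norm attaining functionals are of the first category [12].

Lindenstrauss [13] proved that the ball of a space with property A is the closed convex hull of its strongly exposed points if the space has an equivalent LUR norm. If it has an equivalent strictly convex norm, the same holds with exposed points. Bourgain [1] proved that a separable bounded closed convex set $C$ is dentable if it has the *Bishop–Phelps property*. This means that, for every $Y$, the operators $T$ into $Y$ for which $\|T\cdot\|$ attains its maximum on $C$ are dense.

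Jung, Martín and Rueda Zoca [8] strengthened both results under the same renorming hypotheses. Their question (Q2) asks whether property A always implies the density of the *absolutely strongly exposing* operators. These are the operators $T$ for which all maximizing sequences of $\|T\cdot\|$ on the ball converge, up to signs, to one point.

**Corollary 2.4.** *There is a Banach space with property A whose unit ball is not dentable and has no extreme point, and on which no operator is absolutely strongly exposing. In particular, the renorming hypotheses in Lindenstrauss' theorem and separability in Bourgain's theorem cannot be removed.*

**Proof.** Take $X$ from Theorem 2.1. It has property A by b), so $B_X$ has the Bishop–Phelps property. By c) and d), $B_X$ is not dentable and has no extreme point. If a convex function attains its maximum on $B_X$ at $x$, then it is constant on the segment given by d). So $\|T\cdot\|$ has either no maximum point or infinitely many. ∎

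**Remark 2.5.** In Theorem 1.6, conditions a) and b) concern $E$ alone. Conditions c) and d) involve an auxiliary Hilbert space, whose dimension may exceed the density of $E$. We have not shown that this summand can be omitted. Nor have we shown that "residual" may be replaced by "dense" in d), although for LUR renormable $E$ this follows from [13].
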